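# Least-Cost Influence on Trees: A Counting Proof for Equal Influence and Full Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-cost influence problem (LCIP) asks for the cheapest incentives that spread a product through a social network. Günneç, Raghavan, and Zhang (2020) solved it on trees when full adoption is required and each node is influenced equally by all its neighbors. They proved that a greedy algorithm is optimal and runs in $O(|V|\log|V|)$ time, and that a dynamic program takes $O(|V|)$ time. We prove the optimality of their greedy algorithm and both time bounds by one counting argument. Each threshold is split into coins, and each edge can save at most one coin. No exchange argument or linear programming is needed. The dynamic program and its backtracking phase are replaced by a single pass in which each node hands a median coin to its parent.

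**Keywords:** social networks • influence maximization • trees • greedy algorithm • median selection

## 1. Introduction

A customer can be won over partly by a discount and partly by friends who already use a product. A marketer who wants to reach a whole network must therefore decide how much persuasion to buy from each customer and how much to leave to word of mouth. Günneç, Raghavan, and Zhang (2020), henceforth GRZ, showed that this decision is NP-hard in general. Their main positive result is that it can be made greedily, and also in linear time, on trees with equal influence and full adoption. This paper gives a simpler proof of that result.

### 1.1. Problem Definition

Let $G=(V,E)$ be an undirected graph. Node $i$ has a threshold $b_i\ge 0$ and receives influence $d_i\ge 0$ from each active neighbor. This is the *equal influence* model. The factor $d_i$ may vary from node to node.

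All nodes start inactive, and we choose payments $p_i\ge 0$. In each round, an inactive node $i$ with $k$ active neighbors becomes active if $p_i+kd_i\ge b_i$, and it then stays active. Given $\alpha\in[0,1]$, the payments are *feasible* if at least $\alpha|V|$ nodes eventually become active. The LCIP asks for feasible payments minimizing $\sum_i p_i$. *Full adoption* means $\alpha=1$.

We write $x^+=\max\{x,0\}$ and count each arithmetic operation or comparison as one step.

### 1.2. Related Literature

GRZ prove greedy optimality (their Claim 1 and Theorem 4) by repeatedly reversing paths of influence in an optimal solution until it agrees with the first greedy choice. They then recurse on the remaining forest. Their linear bound (their Theorem 5) has a separate derivation. It computes two candidate solutions for each star by a case analysis, compresses the star, and finally recovers the payments with two mutually recursive procedures.

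Other routes to polynomial time use more machinery. GRZ give a totally unimodular formulation, and Chen et al. (2022) give a compact linear description. The tree problem is also a convex-cost orientation problem, which can be solved by minimum-cost flow (see Borsik and Madarasi 2025). These routes do not by themselves give greedy optimality or linear time. For trees on which all nodes share one influence factor, Cordasco et al. (2015) and Como et al. (2026) give closed formulas under mild conditions on the thresholds.

Our ingredients have precedents. The coins are the three influence types $H$, $L$, and $Z$ in the formulation of GRZ, an instance of the usual splitting of a convex function into increments. The edge count is the easy half of Hakimi's (1965) orientation theorem, and Como et al. (2026) use it for the whole node set. Comparing solutions one weight level at a time is a standard device for matroids (Gale 1968, Edmonds 1971). Passing marginal costs up a tree is also standard (e.g., Kolmogorov et al. 2016), and our median plays the role of the threshold that GRZ assign to a compressed star.

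### 1.3. Our Contributions

Section 2 records a short, standard reduction for NP-completeness. Section 3, which is independent of it, proves Theorems 4 and 5 of GRZ for all trees with equal influence and full adoption. It allows arbitrary nonnegative data and arbitrary tie-breaking.

The proof is simpler in three respects. First, one count certifies both algorithms. Second, we never modify an optimal solution or relate optima of smaller instances to the original one. Third, the linear-time algorithm is a single rule, with no candidate solutions to compare and no backtracking. The greedy proof of GRZ is already short, so most of the saving in length comes from this third point.

The correctness proofs in Section 3 use no outside results. The running times use a binary heap and linear-time selection: the $k$th largest of $m$ numbers can be found in $O(m)$ worst-case time (Blum et al. 1973). GRZ rely on selection as well.

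## 2. Problem Complexity

The decision version of the LCIP, with rational data, asks for feasible payments within a given budget. The next statement is due to GRZ. The reduction adapts the covering reductions of Kempe et al. (2003), and we claim no novelty for it.

**Theorem 1.** *With $\alpha$ part of the input, the LCIP is NP-complete, even on bipartite graphs with equal influence.*

**Proof.** An activation order is a certificate, since it determines the least payments needed. Now take a vertex cover instance with graph $(W,F)$ and integer $k\le |W|$, and subdivide every edge once. Set all thresholds to 1, with $d_i=0$ on $W$ and $d_i=1$ on the new nodes. Ask for $k+|F|$ active nodes with budget $k$. A node of $W$ becomes active only if it is paid at least 1. So the target is met exactly when the whole budget goes to $k$ nodes of $W$, one unit each, and these activate all $|F|$ new nodes. This happens exactly when they form a vertex cover. □

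## 3. LCIP on Trees

From now on, $G$ is a tree and $\alpha=1$. Every feasible solution pays node $i$ at least $(b_i-\deg(i)d_i)^+$. As in GRZ, we pay this amount in advance and assume $b_i\le \deg(i)d_i$.

Split $b_i$ into a pile of $\deg(i)$ *coins* owned by $i$, where the $k$th coin from the top has value
$$\min\{d_i,\ (b_i-(k-1)d_i)^+\}.$$
For example, $b_i=16$, $d_i=7$, and $\deg(i)=4$ give the pile $7,7,2,0$. The largest coins are on top, and removing the top $k$ leaves a total of $(b_i-kd_i)^+$.

Both algorithms mark every coin as *paid* or *waived*, and each node receives the total value of its own paid coins. Hence:

> $(*)$ If at most $k$ of its coins are waived, a node becomes active once it has $k$ active neighbors.

For $U\subseteq V$, let $e(U)$ be the number of edges with at least one end in $U$. Given a level $\lambda\ge 0$, call a coin *heavy* if its value exceeds $\lambda$.

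**Claim 1.** *Suppose that for every $\lambda\ge0$, some set $U\subseteq V$ owns all the paid heavy coins and at least $e(U)$ waived heavy coins. Then no feasible solution costs less than the total value of the paid coins.*

**Proof.** Take any feasible solution, and let $k_i$ count the neighbors of $i$ that become active strictly before $i$. Remove the top $k_i$ coins from each pile, and let $Q$ be the set of coins left. The solution costs at least $\sum_i(b_i-k_id_i)^+$, which is the value of $Q$.

Fix $\lambda$, and let $h$ be the number of heavy coins owned by $U$. We have $\sum_{i\in U}k_i\le e(U)$, because no edge is counted at both ends. So $Q$ contains at least $h-e(U)$ heavy coins, while at most $h-e(U)$ heavy coins are paid. The value of a set of coins is the integral over $\lambda\ge0$ of its number of heavy coins, and the claim follows. □

### 3.1. Greedy Algorithm

**Algorithm 1** (Greedy). While nodes remain:

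1. Select a remaining node $i$ whose top coin is smallest, counting an empty pile as 0.
2. Pay the coins in its pile, waive and remove the top coin of each remaining neighbor, and delete $i$.

A pile always holds one coin per remaining neighbor, so step 2 is well defined.

This is the greedy algorithm of GRZ. Their updated threshold is the value of the pile, and their updated influence factor is its top coin. The nodes that they activate by propagation are those whose piles have become worthless, and Algorithm 1 selects these next at no cost.

**Theorem 2.** *On a tree with equal influence and full adoption, Algorithm 1 finds an optimal solution in $O(|V|\log|V|)$ time, however ties are broken.*

**Proof.** Each edge waives one coin, at the end that is deleted later. By $(*)$ and induction along the deletion order, all nodes become active. A heap handles the $|V|$ selections and $|V|-1$ updates in the stated time.

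Fix $\lambda\ge 0$, and call a remaining node *light* if its pile has no heavy coin. The algorithm selects a light node whenever there is one. Let $U$ be the set of remaining nodes, possibly empty, at the first moment between iterations when none is light. Nodes outside $U$ were light when deleted, so $U$ owns all the paid heavy coins. Since $U$ is deleted last, it owns exactly $e(U)$ waived coins. By Claim 1, it suffices to show that these are all heavy.

Those waived before that moment are heavy, because each lay above a heavy coin. From that moment on, *each component of the remaining forest has at most one light node.* Indeed, suppose this holds when $i$ is selected. No other node in the component of $i$ is light, since otherwise $i$ would be light too. So the coins waived in this iteration are heavy. Only the neighbors of $i$ can become light, and deleting $i$ puts them in different components. □

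### 3.2. Median Algorithm

Root the tree anywhere, and let $c_i$ be the number of children of $i$. In the next algorithm coins move up the tree, but *a coin never changes its owner*.

**Algorithm 2** (Median). At each node $i$, taking children before parents:

1. Pool the coins of $i$ with the one coin passed up by each child.
2. Waive the $c_i$ largest coins, and pay the $c_i$ smallest to their owners.
3. Unless $i$ is the root, pass the one coin left, the median, to the parent.

The pool has $2c_i+1$ coins, or $2c_i$ at the root, so every coin is eventually paid or waived. Coins of equal value are ranked arbitrarily.

For example, let the root $r$ have children $u$ and $z$, and let $u$ have children $x$ and $y$. Let the piles be $r:5,5$; $u:7,7,2$; $x:1$; $y:4$; and $z:6$. Each leaf passes up its coin. The other two steps are shown below, with subscripts marking owners. The total cost is 12.

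| Node | Waived | Passed up | Paid |
|---|---|---|---|
| $u$ | $7_u,\ 7_u$ | $4_y$ | $2_u,\ 1_x$ |
| $r$ | $6_z,\ 5_r$ | none | $5_r,\ 4_y$ |

**Theorem 3.** *On a tree with equal influence and full adoption, Algorithm 2 finds an optimal solution in $O(|V|)$ time.*

**Proof.** Selection splits the pool at $i$ in $O(c_i+1)$ time, which sums to $O(|V|)$.

Say that a coin *exits* a set $U\subseteq V$ when a node of $U$ waives it or passes it to a node outside $U$. There are exactly $e(U)$ exits: one waiver for each edge whose upper end is in $U$, and one pass for each edge with only its lower end in $U$.

*Feasibility.* Suppose some nodes never become active, and let $U$ be a component of the forest they induce. If $i\in U$ has $a_i$ neighbors outside $U$, these all become active, so by $(*)$ node $i$ owns at least $a_i+1$ waived coins. Since $U$ spans $|U|-1$ edges, it owns at least $\sum_{i\in U}a_i+|U|=e(U)+1$ waived coins. Each of them must exit $U$, a contradiction.

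*Optimality.* Fix $\lambda\ge 0$. Working down from the root, put a node in $U$ if it pays out a heavy coin from its pool or passes a heavy coin to a parent in $U$. Then no heavy coin is ever passed into $U$ from outside. So every heavy coin handled in $U$ is owned by $U$ and exits at most once. In particular, $U$ owns all the paid heavy coins.

Each node of $U$ pays or passes a heavy coin, so by the ranking of its pool it waives and passes only heavy coins. Thus $e(U)$ distinct heavy coins owned by $U$ exit $U$. All of them end up waived, because no node outside $U$ pays out a heavy coin. Claim 1 now applies. □

## 4. Conclusions

On trees with equal influence and full adoption, greedy optimality and linear-time solvability follow from the same fact. No solution saves more than $e(U)$ coins of a node set $U$, and at every level both algorithms meet this bound with heavy coins on a set that owns all the heavy coins they pay. The argument needs the neighbors of a node to be interchangeable. It does not extend to unequal influence, for which GRZ show that the problem is NP-complete already on stars.
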